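\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{Optimal jittering of multinomial vectors: sharp total variation rates for the normal approximation and an application to Pearson's chi-square statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformly jittered multinomial vector with $n$ trials is within $O(n^{-1/2})$ of a normal vector in total variation. We determine the accuracy of the best independent jitter when the normal target has the covariance of $n+v$ trials. For small $v$, the optimal error is of order $1/(\sqrt n+v)$. On the scale $v\asymp n^{2/3}$, it descends through the powers $n^{-m/3}$ at a sequence of sharp thresholds. For $n^{2/3}\ll v\ll n$, it equals
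\[
\exp\Big\{-(1+o(1))\,\frac{\pi^2}{96\,\gamma^2}\,\frac{v^3}{n^2}\,\log\frac nv\Big\}
\]
in every dimension, where $\gamma>0$ is the skewness of the indicator of the rarest category. Along the way, we prove a sharp finite version of the cubic case of Marcinkiewicz's theorem. We apply the results to confidence sets based on a jittered Pearson statistic.
\end{abstract}

\section{Introduction}\label{sec:intro}

How nearly normal can a vector of counts be made by adding independent noise to it? Some noise is needed, because a lattice law is at total variation distance one from every normal law. The customary jitter spreads each atom uniformly over a unit cube. For a multinomial vector with $n$ trials, this brings the distance down to $O(n^{-1/2})$, an estimate on which \citet{BO} base their chi-square approximation and their confidence intervals. The uniform jitter removes the lattice but leaves the skewness intact. A skewed jitter could cancel that as well, at the cost of more variance.

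To measure this trade-off, let $K\sim\mathrm{Multinomial}(n,p)$ hold the first $d$ counts of $d+1$ categories, and let $\Sigma_p=\mathrm{diag}(p)-pp^\top$. For $v\ge0$, define
\begin{equation}\label{eq:Delta}
\Delta_n(v):=\inf_{U}\big\|\mathrm{Law}(K+U)-\mathrm{Normal}_d\big(np,(n+v)\Sigma_p\big)\big\|.
\end{equation}
The infimum is over all random vectors $U$ independent of $K$, and $\|\cdot\|$ is the largest difference between the probabilities of a Borel set.

We find the behaviour of $\Delta_n(v)$ for $v=o(n)$. It is governed by
\begin{equation}\label{eq:lambda}
\lambda:=\frac{v^3}{\gamma^2n^2},\qquad\text{where}\quad \gamma:=\frac{1-2p_*}{\sqrt{p_*(1-p_*)}},\quad p_*:=\min_{1\le i\le d+1}p_i .
\end{equation}
There are thresholds $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$, with $\lambda_m\sim96m/\pi^2$, such that
\[
\begin{array}{ll}
\Delta_n(v)\asymp(\sqrt n+v)^{-1}&\text{if $\lambda$ stays below a constant less than $\lambda_2$},\\[1mm]
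\Delta_n(v)\asymp n^{-m/3}&\text{if $\lambda\in(\lambda_{m-1},\lambda_m)$ is fixed},\\[1mm]
\Delta_n(v)=(v/n)^{(\pi^2/96+o(1))\lambda}&\text{if $\lambda\to\infty$ and $v/n\to0$}.
\end{array}
\]
The constant in the last line does not depend on $d$. On this scale, making all the counts jointly normal is exactly as hard as making the rarest count normal.

We are not aware of earlier work that optimizes over the law of the jitter. The bound $\Delta_n(0)=O(n^{-1/2})$ goes back to \citet{Carter} and \citet[Lemma~3.1]{Ouimet}, and \citet{BO} gave it explicit constants. Our first regime shows that no jitter improves its order until $v\gg\sqrt n$. The quantity \eqref{eq:Delta} is a translation-invariant form of Le Cam's deficiency, see \citet{Torgersen}. In that setting, \citet{LBP} use signed kernels to turn Laplace, Erlang and uniform noise into Gaussian noise, with an error that is small when the target variance is large compared with the source variance. Here the ratio of the two variances tends to one. Lower bounds on \eqref{eq:Delta} are stability estimates for Cram\'er's decomposition theorem, for which see \citet{LO} and \citet{BCG}. Sapogov's estimate, the basic result of that theory, gives only $\Delta_n(v)\ge e^{-Cn}$ in our range.

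Several tools are borrowed. Matching moments to bring two convolutions close is a standard device in minimax theory, see, e.g., \citet{CL}. The duality between moments and nonnegative polynomials is classical \citep{Schmudgen}. The constant $\pi^2/96$ comes from an equilibrium measure, through the method of \citet{MS} for locating the maximum of a weighted polynomial, see also \citet{ST}. The additional work consists in handling a weight that changes sign and in reducing every dimension to $d=1$ without loss.

Section~\ref{sec:results} states the results and Section~\ref{sec:application} applies them to confidence sets. Appendix~\ref{sec:proofs} contains the proofs, which rely on five lemmas proved in Appendix~\ref{sec:lemmas}.

\section{Definitions and theoretical results}\label{sec:results}

Fix $d\ge1$ and positive weights $p_1,\dots,p_{d+1}$ with sum one. We assume $\gamma>0$, which excludes only the fair coin. Write $z\cdot w=\sum_jz_jw_j$ on $\C^d$, and $|z|$ for the Euclidean norm. The vector $W:=\Sigma_p^{-1/2}(K-np)$ is a sum of $n$ independent copies of a bounded centered vector $\xi$ with identity covariance. Put
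\[
T(a,b,c):=-\gamma^{-1}\,\EE\{(a\cdot\xi)(b\cdot\xi)(c\cdot\xi)\},\qquad
\Phi(z):=\tfrac12\,z\cdot z+\tfrac16\,T(z,z,z).
\]
By Lemma~\ref{lem:skew}, the form $T$ has norm one on $\R^d$, and we can fix a unit vector $t_\star$ with $T(t_\star,t_\star,t_\star)=1$.

Let $J_r$ be $\Sigma_p^{-1/2}$ times a sum of $r$ independent $\mathrm{Uniform}(-1/2,1/2)^d$ vectors. In a fixed complex neighborhood of the origin, define
\[
\Lambda_r(z):=\tfrac12(n+v)\,z\cdot z-n\log\EE e^{z\cdot\xi}-r\log\EE e^{z\cdot J_1}.
\]
This is the cumulant generating function that an independent vector $V$ would need for $W+J_r+V$ to be exactly $\mathrm{Normal}_d(0,(n+v)I)$. With $\eta:=v/(\gamma n)$, we have $v\eta^2=\gamma n\eta^3=\lambda$. Therefore, as long as $|\eta z|$ is small,
\begin{equation}\label{eq:scaling}
\lambda^{-1}\Lambda_r(\eta z)=\Phi(z)+O\big(\eta|z|^4+r\lambda^{-1}\eta^2|z|^2\big).
\end{equation}

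If $\Psi$ is holomorphic near $0$, has real Taylor coefficients and vanishes at $0$, define a linear functional on real polynomials by
\[
L_{\lambda,\Psi}(Q):=Q(\lambda^{-1}\nabla)\,e^{\lambda\Psi(z)}\big|_{z=0}.
\]
A bounded vector $X$ satisfies $\EE Q(X)=L_{\lambda,\Psi}(Q)$ for $\deg Q\le N$ if and only if $\EE e^{\lambda z\cdot X}-e^{\lambda\Psi(z)}=O(|z|^{N+1})$ at the origin. The thresholds are
\[
\lambda_m:=\inf\big\{\lambda>0:\ L_{\lambda,\Phi}(Q)\ge0\text{ whenever $Q\ge0$ on $\R^d$ and $\deg Q\le2m$}\big\},\qquad m\ge1.
\]

\begin{remark}\label{rem:thresholds}
The sequence $(\lambda_m)$ is nondecreasing and $\lambda_1=0$. For $d=1$, it does not depend on $p$. In that case the Hankel determinants of sizes $3$ and $4$ are positive multiples of $2\lambda-1$ and $4\lambda^2-8\lambda-3$, so $\lambda_2=1/2$ and $\lambda_3=1+\sqrt7/2$. For any $d$, polynomials in $t_\star\cdot x$ show that $\lambda_2\ge1/2$.
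\end{remark}

\begin{remark}
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $d$, $p$ and any parameter declared fixed. The sum of the absolute values of the coefficients of a polynomial, or of a trigonometric polynomial, is denoted by $\|\cdot\|_1$.
\end{remark}

We begin by reducing \eqref{eq:Delta} to a moment problem. In the upper bound, $N$ uniform jitters erase the lattice and a further vector $V$ corrects the cumulants of order less than $N$.

\begin{proposition}[Upper bound]\label{prop:upper}
There are $c,C>0$, depending only on $d$ and $p$, with the following property. Let $n\ge C$, $0\le v\le n$, $2\le N\le n$ and $0<\rho\le c$. Suppose that a bounded random vector $V$ satisfies
\[
\EE e^{\theta\cdot V}\le B,\qquad \big|\EE e^{z\cdot V}-e^{\Lambda_N(z)}\big|\le A|z|^N
\]
for all $z=\theta+i\omega$ with $|\theta|\le n^{-1/2}$ and $|\omega|\le\rho$. Then
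\[
\Delta_n(v)\le (A+B)(CN/n)^{N/2}+CBe^{-cn\rho^2}.
\]
\end{proposition}

\begin{proposition}[Lower bound]\label{prop:lower}
There is $c>0$ such that every nonnegative trigonometric polynomial $h(x)=\sum_\omega a_\omega e^{i\omega\cdot x}$ on $\R^d$ with frequencies $|\omega|\le\rho\le c$ satisfies
\[
-\sum_\omega a_\omega e^{\Lambda_0(i\omega)}\le2\,\|h\|_1\,e^{n\rho^2}\,\Delta_n(v).
\]
\end{proposition}

The central step is to decide how many of the required moments a probability measure can have. The answer is $(\pi^2/48+o(1))\lambda$, and it is stable under perturbations such as \eqref{eq:scaling}.

\begin{proposition}[Critical degree]\label{prop:critical}
Let $\lambda=\lambda(n)\to\infty$. Let $\Phi_n$ be holomorphic on balls that exhaust $\C^d$, with real Taylor coefficients and $\Phi_n(0)=0$. Assume that $\Phi_n\to\Phi$ locally uniformly, put $L_n:=L_{\lambda,\Phi_n}$, and fix $\beta>0$. The following holds for large $n$.
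\begin{enumerate}
\item[(i)] If $\beta<\pi^2/48$, there is a random vector $X$ with $|X|\le3/2$ such that $\EE Q(X)=L_n(Q)$ whenever $\deg Q\le\beta\lambda$.
\item[(ii)] If $\beta>\pi^2/48$, there is a polynomial $Q\ge0$ on $\R$ such that $\deg Q\le\beta\lambda$, $\|Q\|_1\le e^{C\lambda}$ and $L_n\{Q(t_\star\cdot x)\}=-1$.
\end{enumerate}
\end{proposition}

By a theorem of \citet{Marcinkiewicz}, a cumulant generating function cannot be a cubic polynomial. The choice $\Phi_n=\Phi$ makes this quantitative.

\begin{corollary}[Finite Marcinkiewicz theorem]\label{cor:Marcinkiewicz}
Every $\lambda_m$ is finite, and $\lambda_m\sim96m/\pi^2$ as $m\to\infty$. In particular, among real random variables whose cumulants of orders $4,\dots,2m$ vanish, the supremum of the skewness is $(1+o(1))\,\pi/\sqrt{96m}$.
\end{corollary}

The three propositions lead to our main result.

\begin{theorem}[Optimal jittering]\label{thm:main}
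Let $\lambda$ be as in \eqref{eq:lambda}, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Fix $\bar\lambda\in(0,\lambda_2)$. Then $\Delta_n(v)\asymp(\sqrt n+v)^{-1}$, uniformly over $v\ge0$ such that $\lambda\le\bar\lambda$.
\item[(ii)] Fix $m\ge2$ and $\lambda>0$. If $\lambda>\lambda_{m-1}$, then $\Delta_n(v)\le Cn^{-m/3}$. If $\lambda<\lambda_m$, then $\Delta_n(v)\ge c\,n^{-m/3}$.
\item[(iii)] If $v/n^{2/3}\to\infty$ and $v/n\to0$, then
\[
\log\frac1{\Delta_n(v)}\sim\frac{\pi^2}{96}\,\frac{p_*(1-p_*)}{(1-2p_*)^2}\,\frac{v^3}{n^2}\,\log\frac nv .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The jitters constructed for (ii) and (iii) are centered, have covariance $v\Sigma_p$, and are bounded by $O(v^2/n)$. We do not determine the order of $\Delta_n(v)$ at the thresholds $\lambda=\lambda_m$ themselves.
\end{remark}

\section{Application to confidence sets}\label{sec:application}

\subsection{Description of the problem}

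Suppose that $K\sim\mathrm{Multinomial}(n,p_0)$ with $p_0$ unknown. To bound $f(p_0)$ for a function $f$ such as the negative entropy, \citet{BO} optimize $f$ over a chi-square region. Their correction to the confidence level is of order $(\log n)^{3/2}n^{-1/2}$, and the jitter appears only in their proofs.

Now let the jitter be part of the procedure. For each candidate $p$, choose $U_p$ that attains the infimum in \eqref{eq:Delta} to within $e^{-n}$. Generate all the $U_p$ from one auxiliary random variable independent of the data, and set $U_{p,d+1}:=-\sum_{i\le d}U_{p,i}$. With $\chi^2_{d,1-\alpha}$ denoting the chi-square quantile, define
\[
\mathcal C_\alpha:=\bigg\{p:\ \sum_{i=1}^{d+1}\frac{(K_i+U_{p,i}-np_i)^2}{(n+v)\,p_i}\le\chi^2_{d,1-\alpha}\bigg\}.
\]
When $p_0\in\mathcal C_\alpha$, the value $f(p_0)$ lies between the infimum and the supremum of $f$ over $\mathcal C_\alpha$. The statistic above is the quadratic form of $K+U_p-np$ in the matrix $\{(n+v)\Sigma_p\}^{-1}$. Hence, with $\Delta_n$ evaluated at $p_0$,
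\begin{equation}\label{eq:coverage}
\sup_{0<\alpha<1}\big|\PP(p_0\in\mathcal C_\alpha)-(1-\alpha)\big|\le\Delta_n(v)+e^{-n}.
\end{equation}
We want the least inflation $v_n(\e):=\inf\{v\ge0:\Delta_n(v)\le\e\}$ that achieves a prescribed accuracy $\e$.

\subsection{Solution to the problem}

\begin{corollary}[Cost of a prescribed accuracy]\label{cor:cost}
Let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $1/2<a<2/3$, then $v_n(n^{-a})\asymp n^a$.
\item[(ii)] If $m/3<a<(m+1)/3$ for an integer $m\ge2$, then $v_n(n^{-a})\sim(\gamma^2\lambda_m)^{1/3}n^{2/3}$.
\item[(iii)] If $\ell/\log n\to\infty$ and $\ell/n\to0$, then
\[
v_n(e^{-\ell})\sim\bigg\{\frac{288\,\gamma^2}{\pi^2}\cdot\frac{n^2\,\ell}{\log(n/\ell)}\bigg\}^{1/3}.
\]
\end{enumerate}
\end{corollary}

For example, $v=n^{2/3}\log n$ multiplies the covariance by $1+o(1)$ and makes the error in \eqref{eq:coverage} at most $\exp\{-c(\log n)^4\}$. The lower bounds concern the normal approximation of the whole vector, and one particular region may be calibrated more cheaply. Also, since $U_p$ depends on $p$, the set $\mathcal C_\alpha$ need not be convex.

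\appendix

\section{Proofs}\label{sec:proofs}

Total variation is invariant under invertible affine maps, so we compare $W+U$ with $\mathrm{Normal}_d(0,(n+v)I)$. Adding independent normal noise to $U$ shows that $\Delta_n$ is nonincreasing in $v$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Take $W$, $J_N$ and $V$ independent. Let $h$ be the density of their sum minus the target density, so that
\[
\hat h(z):=\int e^{z\cdot x}h(x)\rd x=\EE e^{z\cdot W}\,\EE e^{z\cdot J_N}\,\EE e^{z\cdot V}-e^{(n+v)z\cdot z/2}.
\]
On each orthant, apply the Cauchy--Schwarz inequality with the weight $e^{\theta\cdot x}$, where $\theta\in\{\pm(dn)^{-1/2}\}^d$ has the signs of the orthant. Plancherel's identity then gives
\begin{equation}\label{eq:Plancherel}
\Delta_n(v)^2\le C\max_{|\theta|=n^{-1/2}}n^{d/2}\int_{\R^d}|\hat h(\theta+i\omega)|^2\rd\omega .
\end{equation}
Write $z=\theta+i\omega$ and $\omega=\Sigma_p^{1/2}(2\pi k+u)$, with $k\in\Z^d$ and $u\in[-\pi,\pi]^d$. Tilting by $e^{\theta\cdot W}$ produces a multinomial law whose weights $q_j$ are bounded below. With $u_{d+1}=0$,
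\[
\Big|\sum_jq_je^{iu_j}\Big|^2=1-\sum_{j,l}q_jq_l\{1-\cos(u_j-u_l)\}\le1-c|u|^2 .
\]
Since $\EE e^{\theta\cdot W}\le C$, we get $|\EE e^{z\cdot W}|\le Ce^{-cn|u|^2}$. Since $N\le n$, we also have $|\EE e^{z\cdot J_N}|\le C$. Moreover, $\EE e^{z\cdot J_1}=\prod_j2\sinh(\zeta_j/2)/\zeta_j$ with $\zeta=\Sigma_p^{-1/2}z$, so
\[
|\EE e^{z\cdot J_1}|\le C(|u|+n^{-1/2})\prod_{j=1}^d(1+|k_j|)^{-1}\qquad\text{if }k\ne0.
\]

Split the integral in \eqref{eq:Plancherel}, and use
\[
n^{d/2}\int_{\R^d}(|u|+n^{-1/2})^{2N}e^{-cn|u|^2}\rd u\le(CN/n)^N .
\]
On $|\omega|\le\rho$, we have $k=0$ and $\hat h(z)=\EE e^{z\cdot W}\EE e^{z\cdot J_N}\{\EE e^{z\cdot V}-e^{\Lambda_N(z)}\}$, which contributes at most $A^2(CN/n)^N$. On $|\omega|>\rho$, bound the two terms of $\hat h$ separately. The first term contributes at most $B^2(CN/n)^N$ over the cells $k\ne0$. Its part in the cell $k=0$, together with the normal term, contributes at most $CB^2e^{-cn\rho^2}$, because $B\ge1$.
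\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $U$ achieve the distance $\Delta$. The characteristic functions of $W+U$ and of the target differ by at most $2\Delta$. For $|\omega|\le c$, we have $|\EE e^{i\omega\cdot W}|\ge e^{-n|\omega|^2}$. Dividing gives $|\EE e^{i\omega\cdot U}-e^{\Lambda_0(i\omega)}|\le2\Delta e^{n\rho^2}$ for $|\omega|\le\rho$. Multiply by $a_\omega$, sum, and use $\EE h(U)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}(i)]
We represent $L_n$ by a signed density and show that it is positive wherever a weighted polynomial of degree $N:=\lfloor\beta\lambda\rfloor$ can concentrate. For $0<a\le1$, put
\[
\Phi^*_a(x):=\max_{|t|\le a}\{t\cdot x-\Phi(t)\},\qquad\Phi^*:=\Phi^*_1,\qquad D_a:=\{\nabla\Phi(t):|t|\le a\}.
\]
By Lemma~\ref{lem:skew},
\begin{equation}\label{eq:Hessian}
(1-|t|)I\preceq\nabla^2\Phi(t)\preceq(1+|t|)I .
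\end{equation}
Thus $\Phi$ is convex on the unit ball, $D_a\subseteq\{|x|\le3/2\}$, and $\Phi^*_a=\Phi^*$ on $D_a$. The function $\Phi^*$ is $1$-Lipschitz, and replacing $t$ by $at$ shows that
\begin{equation}\label{eq:compare}
0\le\Phi^*(x)-\Phi^*_a(x)\le(1-a)(|x|+3/2).
\end{equation}

\emph{Step 1: localization.} Let $Q\ne0$ have degree at most $N$, and put $S:=\max_{\R^d}|Q|e^{-\lambda\Phi^*}$. Let $x\notin D_a$, and let $t$ attain the maximum defining $\Phi^*(x)$. Either $a<|t|<1$ and $x=\nabla\Phi(t)$, or $|t|=1$ and $x=\nabla\Phi(t)+rt$ with $r\ge0$. In both cases, with $t_0=t/|t|$ and $x_0=\nabla\Phi(t_0)$,
\[
x=x_0+rt_0+\zeta,\qquad r\ge0,\quad|\zeta|\le2(1-a).
\]
By Lemma~\ref{lem:Legendre}, the polynomial $q(y):=Q(x_0+\zeta-yt_0)$ satisfies
\[
|q(y)|\le S\exp\big[\lambda\{\Phi^*(x_0)+|\zeta|+\phi(y)\}\big],\qquad y\ge0,
\]
where $\phi$ is defined in \eqref{eq:phi}. Apply Lemma~\ref{lem:range} at $y=-r$ and use $\Phi^*(x_0)+r=\Phi^*(x_0+rt_0)$. This gives
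\[
|Q(x)|\le S\exp\big[\lambda\{\Phi^*(x)+4(1-a)-c(1+r)\}\big],
\]
with $c$ depending only on $\beta$. In view of \eqref{eq:compare} and $|x|\le r+7/2$, we can fix $a<1$, depending only on $\beta$, such that
\begin{equation}\label{eq:outside}
|Q(x)|e^{-\lambda\Phi^*_a(x)}\le Se^{-c\lambda(1+|x|)},\qquad x\notin D_a .
\end{equation}

Consider the cube of side $1/\lambda$ centered at a point where $S$ is attained. On it, $e^{-\lambda\Phi^*}$ varies by a bounded factor. The maximum of $|Q|$ on a cube is at most $(N+1)^{2d}$ times its mean, as one sees by expanding in Legendre polynomials. Hence $\int_{\R^d}|Q|e^{-\lambda\Phi^*}\ge cS\lambda^{-3d}$. Subtracting the part controlled by \eqref{eq:outside}, we obtain, for large $n$,
\begin{equation}\label{eq:inside}
\int_{D_a}|Q|e^{-\lambda\Phi^*}\ge cS\lambda^{-3d}.
\end{equation}

\emph{Step 2: a signed density.} Let $E_n$ be the Taylor polynomial of degree $N$ of $e^{\lambda(\Phi_n-\Phi)}$, and put $H_n:=e^{\lambda\Phi}E_n$. This entire function agrees with $e^{\lambda\Phi_n}$ through degree $N$. Fix $R\ge4$. On $|z|\le R$, we have $|e^{\lambda(\Phi_n-\Phi)}|=e^{o(\lambda)}$. By Cauchy's estimates, its homogeneous part of degree $j$ is at most $e^{o(\lambda)}(|z|/R)^j$. Therefore
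\[
|E_n(z)|\le e^{o(\lambda)}\max(1,|z|/R)^N\ \text{ on }\C^d,\qquad H_n(z)=(1+o(1))\,e^{\lambda\Phi_n(z)}\ \text{ on }|z|\le2 .
\]
As $\Phi$ is cubic, $\Re\Phi(t+i\omega)=\Phi(t)-\frac12\omega^\top\nabla^2\Phi(t)\omega$. Put $a'=(1+a)/2$. If $R$ is large enough, \eqref{eq:Hessian} yields
\begin{equation}\label{eq:tube}
|H_n(t+i\omega)|\le\exp\{\lambda\Phi(t)-c\lambda|\omega|^2+o(\lambda)\}
\end{equation}
uniformly in $|t|\le a'$ and $\omega\in\R^d$. Define
\[
w_n(x):=\Big(\frac{\lambda}{2\pi}\Big)^d\int_{\R^d}H_n(t+i\omega)\,e^{-\lambda(t+i\omega)\cdot x}\rd\omega .
\]
This function is real, and by Cauchy's theorem it does not depend on $t$ in $|t|\le a'$. Optimizing \eqref{eq:tube} over $|t|\le a$ gives
\begin{equation}\label{eq:w.upper}
|w_n(x)|\le e^{-\lambda\Phi^*_a(x)+o(\lambda)}\qquad\text{uniformly on }\R^d.
\end{equation}
By Fourier inversion, $\int e^{\lambda z\cdot x}w_n(x)\rd x=H_n(z)$ near the origin. Hence $L_n(Q)=\int Qw_n$ for $\deg Q\le N$.

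Now let $x=\nabla\Phi(t)$ with $|t|\le a$. On the ball of radius $a'$, the function $\Phi$ is uniformly convex and $\Phi_n\to\Phi$ with all derivatives. So there is a real $t_n=t+o(1)$ with $\nabla\Phi_n(t_n)=x$. Use $t_n$ in the definition of $w_n(x)$. For $|\omega|$ below a small constant, the integrand equals
\[
(1+o(1))\exp\big[\lambda\{\Phi_n(t_n)-t_n\cdot x-\tfrac12\omega^\top\nabla^2\Phi_n(t_n)\omega+O(|\omega|^3)\}\big].
\]
The other values of $\omega$ contribute exponentially less, by \eqref{eq:tube}. Rescaling $\omega$ by $\lambda^{-1/2}$ and applying dominated convergence, we find, uniformly on $D_a$,
\begin{equation}\label{eq:w.lower}
w_n(x)=(1+o(1))\,\frac{(\lambda/2\pi)^{d/2}\,e^{\lambda\{\Phi_n(t_n)-t_n\cdot x\}}}{\sqrt{\det\nabla^2\Phi(t)}}=e^{-\lambda\Phi^*(x)+o(\lambda)}.
\end{equation}

\emph{Step 3: positivity.} Suppose that $Q\ge0$ on $D_a$. Combining \eqref{eq:inside} with \eqref{eq:w.lower}, and \eqref{eq:outside} with \eqref{eq:w.upper}, we get
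\[
L_n(Q)\ge S\big(e^{-o(\lambda)}-e^{-c\lambda+o(\lambda)}\big).
\]
The error terms do not depend on $Q$, so for large $n$ the right-hand side is positive for all such $Q$. Lemma~\ref{lem:moments}(a) provides $X$, with values in $D_a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}(ii)]
Restricting to polynomials in $t_\star\cdot x$, we may assume that $d=1$ and $\Phi(z)=z^2/2+z^3/6$. Put $y=x+1/2$ and $D=\lambda^{-1}\mathrm d/\mathrm dy$. For a polynomial $F$, define the Stein-type operator
\[
\mathcal AF:=yF-\{\tfrac12+\Phi_n'(D)\}F,
\]
where the power series in $D$ terminates. Then
\begin{equation}\label{eq:Stein}
L_n(\mathcal AF)=0,
\end{equation}
as follows by comparing coefficients of $z$ in the formal identity $L_n(xe^{\lambda zx})=\Phi_n'(z)L_n(e^{\lambda zx})$. We construct $F$ such that $\mathcal AF>0$ on $\R$. Note that $\frac12+\Phi'(z)=\frac12(1+z)^2$.

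\emph{Step 1: two sign conditions.} Let $b,\nu,G,\tau$ be as in Lemma~\ref{lem:nu}. Fix $\kappa\in(0,1)$ with $b/6+2\kappa<\beta$. Put $y_*=\kappa^2/128$, so that $\sqrt{2y_*}=\kappa/8$, and let $u=y-y_*$. For $j=1,2$, define
\[
B_1:=u^2-10u+30,\quad B_2:=u^2-6u+30,\quad\tau_j:=\tau+\kappa B_j'/B_j,\quad R_j:=y-\tau_j^2/2 .
\]
We claim that $R_1<0$ for $y\le y_*$ and $R_2>0$ for $y\ge y_*$. There are four cases.
\begin{itemize}
\item If $y<0$, then $R_1\le y<0$.
\item If $0\le y\le y_*$, then $-1\le u\le0$ and $B_1'/B_1\le-12/41<-1/4$. Thus $\tau_1<\sqrt{2y}-\kappa/4\le-\sqrt{2y}$.
\item If $y_*\le y\le2$, then $\kappa/8\le\tau\le\sqrt{2y}$ and $B_2'<0$. Since $|B_2'/B_2|\le21^{-1/2}<1/4$ on $\R$, we get $-\sqrt{2y}\le-\kappa/8<\tau_2<\sqrt{2y}$.
\item If $y\ge2$, then $|\tau_2|\le\pi/2+1/4<2\le\sqrt{2y}$.
\end{itemize}
The functions $\tau_j$ are bounded and continuous. Hence there are $c,\rho>0$ such that
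\begin{equation}\label{eq:signs}
R_1\le-c(1+|u|)\ \text{ for }u\le\rho,\qquad R_2\ge c(1+|u|)\ \text{ for }u\ge-\rho .
\end{equation}
With a smaller $c$, these bounds survive uniformly small changes of $R_j$. By Lemma~\ref{lem:nu}, we can therefore fix $\sigma\in(0,1)$ such that \eqref{eq:signs} holds with $1+\Re G(y+i\sigma)$ in place of $\tau(y)$. We make this replacement in $\tau_j$ and $R_j$.

\emph{Step 2: discretization.} Let $J=\lfloor b\lambda/12\rfloor$ and $k=\lfloor\kappa\lambda\rfloor$. Choose $s_1,\dots,s_J\in[0,b]$ such that $(2/\lambda)\sum_l\delta_{s_l}\to\nu$ weakly, for instance equally spaced quantiles. Put
\[
F_j(y):=B_j^k\prod_{l=1}^J\{(y-s_l)^2+\sigma^2\},\qquad j=1,2 .
\]
These polynomials are positive and have degree at most $\beta\lambda-1$ for large $n$. Their zeros are at distance at least $\sigma$ from $\R$. Consequently, uniformly on $\R$,
\[
\frac{DF_j}{F_j}\to\tau_j-1,\qquad\frac{D^2F_j}{F_j}=\Big(\frac{DF_j}{F_j}\Big)^2+O(\lambda^{-1}),\qquad\frac{|D^lF_j|}{F_j}\le\Big(\frac\beta\sigma\Big)^l\quad(l\ge0).
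\]
By Cauchy's estimates, the $l$-th Taylor coefficient of $\Phi_n'-\Phi'$ is $o(1)\,(2\beta/\sigma)^{-l}$, uniformly in $l$. It follows that $\widetilde R_j:=\mathcal AF_j/F_j$ satisfies $\sup_\R|\widetilde R_j-R_j|\to0$. For large $n$, the functions $\widetilde R_j$ thus obey \eqref{eq:signs}, and $|\widetilde R_2-\widetilde R_1|\le C$.

\emph{Step 3: the polynomial.} Let $Q_0:=\mathcal A(F_2-F_1)=F_2\widetilde R_2-F_1\widetilde R_1$. For $|u|\le\rho$, \eqref{eq:signs} gives $Q_0\ge c(F_1+F_2)$. For $u\ge\rho$, Bernoulli's inequality and $B_2-B_1=4u$ give $F_2-F_1\ge4kuF_1/B_1$, so
\[
Q_0=(F_2-F_1)\widetilde R_2+F_1(\widetilde R_2-\widetilde R_1)\ge(ck-C)F_1 .
\]
For $u\le-\rho$, in the same way,
\[
Q_0=(F_1-F_2)(-\widetilde R_1)+F_2(\widetilde R_2-\widetilde R_1)\ge(ck-C)F_2 .
\]
Since $F_j\ge\sigma^{2J}$, there is a constant $C_0$ such that $Q_0\ge e^{-C_0\lambda}$ on $\R$ for large $n$. The polynomial $Q:=e^{C_0\lambda}Q_0-1$ is nonnegative, has degree at most $\beta\lambda$, and satisfies $L_n(Q)=-1$ by \eqref{eq:Stein}. Finally, in the variable $x$, we have $\|F_j\|_1\le e^{C\lambda}$ and $\|D^lF_j\|_1\le\beta^l\|F_j\|_1$. Hence $\|Q\|_1\le e^{C\lambda}$.
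\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Marcinkiewicz}]
Apply Proposition~\ref{prop:critical} with $\Phi_n=\Phi$ and $\lambda=2m/\beta$, where $m\to\infty$. For large $m$, part (i) gives $\lambda_m\le2m/\beta$ if $\beta<\pi^2/48$. Part (ii) and Lemma~\ref{lem:moments}(c) give $\lambda_m\ge2m/\beta$ if $\beta>\pi^2/48$. As $(\lambda_m)$ is nondecreasing, all its terms are finite.

Now let $d=1$. Up to an affine change, a variable with skewness $\lambda^{-1/2}$ and vanishing cumulants of orders $4,\dots,2m$ is the same thing as a variable representing $L_{\lambda,\Phi}$ through degree $2m$. None exists if $\lambda<\lambda_m$, and one exists if $\lambda>\lambda_m$ by Lemma~\ref{lem:moments}(b,c). The supremum is therefore $\lambda_m^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds in (ii) and (iii).} In (ii), let $N=2m$. In (iii), let $N=\lfloor\beta\lambda\rfloor$ for a fixed $\beta<\pi^2/48$. By \eqref{eq:scaling}, $\Phi_n(z):=\lambda^{-1}\Lambda_N(\eta z)$ converges locally uniformly to $\Phi$. For large $n$, there is a vector $X$ with $|X|\le C$ that represents $L_{\lambda,\Phi_n}$ through degree $N-1$. In (ii) this follows from Lemma~\ref{lem:moments}(b,c) and $\lambda>\lambda_{m-1}$. In (iii) it follows from Proposition~\ref{prop:critical}(i).

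Put $V=\lambda X/\eta$. The function $\EE e^{z\cdot V}-e^{\Lambda_N(z)}$ is $O(|z|^N)$ at the origin and is bounded by $2e^{C\lambda}$ on $|z|\le\eta$. By the Schwarz lemma, Proposition~\ref{prop:upper} applies with $\rho=\eta/2$, $A=2e^{C\lambda}\eta^{-N}$ and $B=e^{C\lambda}$. Since $n\eta^2=\lambda n/v$ and $N\le C\lambda$, we obtain
\[
\Delta_n(v)\le Ce^{C\lambda}\big\{(v/n)^{N/2}+e^{-c\lambda n/v}\big\}.
\]
In (ii), this is $O(n^{-m/3})$. In (iii), it gives $\log\{1/\Delta_n(v)\}\ge(\beta/2-o(1))\,\lambda\log(n/v)$, and we let $\beta\uparrow\pi^2/48$.

\smallskip
\emph{Lower bounds in (ii) and (iii).} Now put $\Phi_n(z):=\lambda^{-1}\Lambda_0(\eta z)$, $L_n:=L_{\lambda,\Phi_n}$ and $\delta:=\sqrt{v/n}\to0$. Let $M\le C\lambda$ be an integer. Let $h(x)=\sum_ka_ke^{i\delta k\cdot x}\ge0$ be a finite sum over vectors $k\in\R^d$ with $|k|\le M$, and let $h_M$ be its Taylor polynomial of degree $M$. Apply Proposition~\ref{prop:lower} to $h(\eta x/\lambda)$ with $\rho=M\delta\eta/\lambda$, for which $n\rho^2=M^2/\lambda$:
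\[
-\sum_ka_ke^{\lambda\Phi_n(i\delta k/\lambda)}\le2\|h\|_1e^{M^2/\lambda}\Delta_n(v).
\]
Replacing $e^{\lambda\Phi_n}$ by its Taylor polynomial of degree $M$ turns the sum into $L_n(h_M)$. Since $|e^{\lambda\Phi_n}|\le e^{C\lambda}$ on the unit ball and $|\delta k/\lambda|\le C\delta$, Cauchy's estimates control the remainder and give
\begin{equation}\label{eq:transfer}
-L_n(h_M)\le Ce^{C\lambda}\,\|h\|_1\big\{\Delta_n(v)+\delta^{M+1}\big\}.
\end{equation}

In (ii), since $\lambda<\lambda_m$, there is $Q\ge0$ of degree at most $2m$ with $L_{\lambda,\Phi}(Q)<0$. Take $M=2m$ and
\[
h(x):=Q\big(\delta^{-1}\sin\delta x_1,\dots,\delta^{-1}\sin\delta x_d\big).
\]
Then $\|h\|_1\le C\delta^{-2m}$ and $L_n(h_M)\to L_{\lambda,\Phi}(Q)$. By \eqref{eq:transfer}, $\Delta_n(v)\ge c\delta^{2m}\asymp n^{-m/3}$.

In (iii), fix $\beta>\pi^2/48$ and take $Q$ from Proposition~\ref{prop:critical}(ii), of degree $N\le\beta\lambda$. Write $Q=|q|^2$ on $\R$, where $q$ is a complex polynomial of degree $N/2$. With $\mathrm M$ denoting the Mahler measure,
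\[
\|q\|_1^2\le2^N\mathrm M(q)^2=2^N\mathrm M(Q)\le2^N\|Q\|_1\le e^{C\lambda}.
\]
The function $\zeta\mapsto q\{(i\delta)^{-1}\log(1+\zeta)\}$ is bounded by $\|q\|_1\delta^{-N/2}$ on $|\zeta|\le1/2$. Let $f$ be its Taylor polynomial of degree $M=\lceil2\beta\lambda\rceil$, and put
\[
h(x):=\big|f(e^{i\delta t_\star\cdot x}-1)\big|^2 .
\]
Then $h_M(x)=Q(t_\star\cdot x)$ and $\|h\|_1\le(4^{M+1}\|q\|_1\delta^{-N/2})^2\le e^{C\lambda}\delta^{-\beta\lambda}$. By \eqref{eq:transfer},
\[
1\le e^{C\lambda}\big\{\delta^{-\beta\lambda}\Delta_n(v)+\delta^{\beta\lambda}\big\}.
\]
As $e^{C\lambda}\delta^{\beta\lambda}\to0$, we get $\log\{1/\Delta_n(v)\}\le(\beta/2+o(1))\,\lambda\log(n/v)$. Let $\beta\downarrow\pi^2/48$.

\smallskip
\emph{Part (i).} It suffices to prove $\Delta_n(v)\asymp1/v$ when $v\ge\sqrt n$ and $\lambda\le c_0$, for a small constant $c_0\le1$. Indeed, the range $v\le\sqrt n$ then follows from monotonicity and the known bound $\Delta_n(0)=O(n^{-1/2})$ \citep[Lemma~3.1]{Ouimet}. The range $c_0\le\lambda\le\bar\lambda$ follows from monotonicity and (ii) with $m=2$.

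For the upper bound, recall that a nonnegative polynomial of degree at most three has degree at most two. By Lemma~\ref{lem:moments}(b), for large $n$ there is therefore a centered vector $X$ with $|X|\le C$, covariance $I-\Sigma_p^{-1}/(3v)$ and third moment form $T$. Let $V$ equal $X/\eta$ with probability $\lambda$ and $0$ otherwise. Then $\EE e^{z\cdot V}$ and $e^{\Lambda_4(z)}$ agree through degree three. Moreover, $|V|\le C\sqrt n$ and $\EE|V|^4\le Cn^2/v$. So, for $|\Re z|\le n^{-1/2}$, the Taylor remainder of $\EE e^{z\cdot V}$ is $O(|z|^4n^2/v)$. The function $e^{\Lambda_4}$ is bounded on $|z|\le4n^{-1/3}$, so its remainder on $|z|\le2n^{-1/3}$ is $O(n^{4/3}|z|^4)=O(|z|^4n^2/v)$. Proposition~\ref{prop:upper}, with $N=4$, $\rho=n^{-1/3}$, $A=Cn^2/v$ and $B=C$, gives $\Delta_n(v)\le C/v$.

For the lower bound, put $y=t_\star\cdot x$, $s=\sqrt n\sin(y/\sqrt n)$ and $h=(s-\eta s^2)^2$. Then $h=y^2-2\eta y^3+O(y^4)$ at the origin, and $\|h\|_1\le n(1+\eta\sqrt n)^2\le Cv^2$. The frequencies of $h$ are $\omega t_\star$ with $|\omega|\le4n^{-1/2}$. At these frequencies,
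\[
e^{\Lambda_0(i\omega t_\star)}=1+\tfrac12v(i\omega)^2+\tfrac16\gamma n(i\omega)^3+O(v^2/n^2).
\]
The sum in Proposition~\ref{prop:lower} thus equals $v-2\eta\gamma n+O(v^4/n^2)=-v+O(\lambda v)$. This is at most $-v/2$ if $c_0$ is small, and $\Delta_n(v)\ge c/v$ follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
We use the monotonicity of $\Delta_n$ throughout. Part (i) follows from Theorem~\ref{thm:main}(i). For (ii), Theorem~\ref{thm:main}(ii) gives $\Delta_n(v)\gg n^{-a}$ for fixed $\lambda<\lambda_m$, and $\Delta_n(v)\ll n^{-a}$ for fixed $\lambda>\lambda_m$. For (iii), let $v$ be the stated expression multiplied by a constant $\theta>0$. Then $\lambda\to\infty$, $v/n\to0$ and $\log(n/v)\sim\frac13\log(n/\ell)$. Theorem~\ref{thm:main}(iii) gives $\log\{1/\Delta_n(v)\}\sim\theta^3\ell$, and we let $\theta\to1$ from both sides.
\end{proof}

\section{Moment and polynomial estimates}\label{sec:lemmas}

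The first two lemmas concern moments. The last three concern weighted polynomials and are used in the proof of Proposition~\ref{prop:critical}.

\begin{lemma}\label{lem:skew}
We have $\max_{|t|=1}T(t,t,t)=1$, and $|T(a,b,c)|\le|a|\,|b|\,|c|$ for $a,b,c\in\R^d$.
\end{lemma}

\begin{proof}
The variables $t\cdot\xi$ with $|t|=1$ are exactly the functions of the category that have mean zero and variance one. By Lagrange's condition, the values of a function with maximal third moment solve a quadratic equation. So the maximizer is the standardized indicator of a set of categories. If this set has probability $q$, the third moment is $(1-2q)/\sqrt{q(1-q)}$, which decreases in $q$. The maximum is therefore $\gamma$, and the first claim follows because $T$ is odd. The second follows from the theorem of \citet{Banach} that a symmetric multilinear form on a Euclidean space attains its norm on the diagonal.
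\end{proof}

\begin{lemma}\label{lem:moments}
Let $L$ be a linear functional on the real polynomials of degree at most $k$, with $L(1)=1$.
\begin{enumerate}
\item[(a)] Let $\mathcal K\subset\R^d$ be compact. If $L(Q)\ge0$ whenever $Q\ge0$ on $\mathcal K$, then $L$ is represented by a probability measure on $\mathcal K$.
\item[(b)] Suppose that $L(Q)>0$ for every nonzero $Q\ge0$ on $\R^d$. Then there is a finite set that carries a representing probability measure for each $L'$ close enough to $L$ with $L'(1)=1$.
\item[(c)] If $\lambda>\lambda_m$, then $L_{\lambda,\Phi}$ satisfies the hypothesis of (b) with $k=2m+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in the affine space of functionals that map $1$ to $1$. In (a), the convex hull of the evaluations at points of $\mathcal K$ is compact, and no hyperplane strictly separates $L$ from it. In (b), the supporting hyperplane theorem shows that $L$ is interior to the convex hull of all evaluations. It is then interior to the convex hull of finitely many of them.

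For (c), let $M_s(Q):=Q(\nabla)\exp\{s\,z\cdot z/2+T(z,z,z)/6\}|_{z=0}$. With $s=\lambda^{1/3}$, we have $L_{\lambda,\Phi}(Q)=M_s\{Q(\cdot/s^2)\}$. Choose $s'<s$ such that $M_{s'}$ is nonnegative on the nonnegative polynomials of degree at most $2m$. If $Z$ is standard normal, then
\[
M_s(Q)=M_{s'}(\widetilde Q),\qquad\text{where }\widetilde Q(x):=\EE Q\big(x+\sqrt{s-s'}\,Z\big).
\]
Let $Q\ge0$ be nonzero, of degree at most $2m+1$ and hence at most $2m$. The map $P\mapsto\EE|P(\sqrt{s-s'}\,Z)|$ is a norm on the polynomials of degree at most $2m$, and all translates of $Q$ share their top-degree coefficients. Thus $\inf\widetilde Q>0$, and $M_{s'}(\widetilde Q)\ge\inf\widetilde Q>0$.
\end{proof}

From now on, put
\begin{equation}\label{eq:phi}
b:=\pi^2/8,\qquad\phi(y):=\tfrac13(2y)^{3/2}-y,\quad y\ge0 .
\end{equation}

\begin{lemma}\label{lem:nu}
Let $\nu$ have density $\pi^{-1}\sqrt{s/b}\,\operatorname{arccosh}\sqrt{b/s}$ on $(0,b)$, and define
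\[
G(z):=\int\frac{\rd\nu(s)}{z-s},\qquad g(z):=\int\log|1-z/s|\rd\nu(s).
\]
Then $\nu$ has mass $b/6=\pi^2/48$, and $\int s^{-1}\rd\nu(s)=1$. The function $G$ has a bounded, uniformly continuous extension from the upper half-plane to its closure. The function $\tau(y):=1+\Re G(y+i0)$ satisfies
\[
\tau(y)=\sqrt{2y}\ \text{ on }[0,b],\qquad 1\le\tau(y)\le\pi/2=\sqrt{2b}\ \text{ on }[b,\infty).
\]
Finally, $g$ is continuous on $\C$ and equals $\phi$ on $[0,b]$.
\end{lemma}

\begin{proof}
The Cauchy transform of the arcsine law on $[0,a]$ gives
\[
1+\frac1\pi\int_0^a\sqrt{\frac s{a-s}}\,\frac{\rd s}{z-s}=(1-a/z)^{-1/2}.
\]
Set $a=bu^2$ and integrate over $u\in(0,1)$. The densities on the left average to that of $\nu$, so
\[
1+G(z)=\int_0^1(1-bu^2/z)^{-1/2}\rd u=\frac{\arcsin\sqrt{b/z}}{\sqrt{b/z}} .
\]
The right-hand side is $1+b/(6z)+O(z^{-2})$ at infinity, tends to $0$ at the origin, and is continuous up to the real axis. This gives the mass, the value of $\int s^{-1}\rd\nu$, and the extension. For $0<y\le b$, the arcsine has real part $\pi/2$, so $\tau(y)=(\pi/2)\sqrt{y/b}=\sqrt{2y}$. For $y\ge b$, use $1\le w^{-1}\arcsin w\le\pi/2$ on $(0,1]$. The potential $g$ is continuous because $\nu$ has a bounded density. On the real axis, $g(0)=0$ and $g'=\tau-1$, which gives $g=\phi$ on $[0,b]$.
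\end{proof}

\begin{lemma}\label{lem:range}
For every $\beta<\pi^2/48$, there is $c>0$ with the following property. If $\lambda>0$, $\deg q\le\beta\lambda$ and $|q|\le e^{\lambda\phi}$ on $[0,b]$, then
\[
|q(-r)|\le e^{\lambda\{r-c(1+r)\}},\qquad r\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the Green function of $\C\setminus[0,b]$ with pole at infinity, extended by zero to $[0,b]$. Put $\kappa=b/6-\beta>0$. The function $\lambda^{-1}\log|q|-g+\kappa\mathcal G$ is subharmonic off $[0,b]$, bounded above near infinity, and nonpositive on $[0,b]$. By the maximum principle,
\[
\lambda^{-1}\log|q|\le g-\kappa\mathcal G\quad\text{on }\C .
\]
Lemma~\ref{lem:nu} gives $g(z)\le\int\log(1+|z|/s)\rd\nu(s)\le|z|$. Since $\mathcal G$ has square-root behaviour at the endpoint $0$, its mean on a small circle $|z|=\rho$ is at least $c\sqrt\rho$. So we can fix $\rho$ such that $g-\kappa\mathcal G$ has negative mean on this circle. By continuity, its mean on $|z+r|=\rho$ stays below a negative constant for $r$ in some interval $[0,r_0]$ with $r_0>0$. The sub-mean inequality for $\log|q|$ proves the claim for these $r$. For $r\ge r_0$, use that $g(-r)/r=r^{-1}\int\log(1+r/s)\rd\nu(s)$ is decreasing and is less than $1$ at $r_0$.
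\end{proof}

The last lemma is the reason why the constant does not depend on the dimension. Recall that $\Phi^*(x)=\max_{|t|\le1}\{t\cdot x-\Phi(t)\}$.

\begin{lemma}\label{lem:Legendre}
Let $|t_0|=1$, $x_0=\nabla\Phi(t_0)$ and $y\ge0$. Then
\[
\Phi^*(x_0+yt_0)=\Phi^*(x_0)+y,\qquad\Phi^*(x_0-yt_0)\le\Phi^*(x_0)+\phi(y).
\]
\end{lemma}

\begin{proof}
Let $|t|\le1$, and put $h=t-t_0$, $u=-h\cdot t_0\in[0,2]$ and $w=|h|^2\in[u^2,2u]$. By Lemma~\ref{lem:skew},
\[
\mathcal B:=\Phi(t)-\Phi(t_0)-x_0\cdot h=\tfrac12w+\tfrac12T(t_0+h/3,h,h)\ge\tfrac12w(1-\rho),
\]
where $\rho:=|t_0+h/3|=(1-2u/3+w/9)^{1/2}$. Keep $u$ fixed and let $w$ range over $[u^2,2u]$. On this interval, $\rho\ge1-u/3\ge1/3$ and $w\le\frac92(1-\rho^2)$. Hence
\[
\frac{\mathrm d}{\mathrm dw}\{w(1-\rho)\}=1-\rho-\frac w{18\rho}\ge\frac{(1-\rho)(3\rho-1)}{4\rho}\ge0 .
\]
The minimum is at $w=u^2$, so $\mathcal B\ge u^3/6$. In particular, $\Phi^*(x_0)=t_0\cdot x_0-\Phi(t_0)$, and
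\[
t\cdot(x_0\pm yt_0)-\Phi(t)-\Phi^*(x_0)=\pm y(1-u)-\mathcal B .
\]
With the plus sign, the maximum over $t$ is $y$, attained at $t_0$. With the minus sign, it is at most $\max_{u\ge0}(yu-u^3/6)-y=\phi(y)$.
\end{proof}

\end{document}
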